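# The missing ranks of center-outward distribution functions in non-convex domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\rm P$ have a density that is locally bounded away from zero and infinity on the interior $\mathcal X\subset\mathbb R^d$ of its support. Its center-outward distribution function maps $\mathcal X$ onto almost all of the unit ball. We determine how large the omitted set can be. Every relatively closed negligible set occurs. If $\partial\mathcal X$ has Hausdorff codimension $\gamma\in(0,1]$, the omitted set has codimension at least $\delta$, where $\delta+\delta^2\sum_{j=0}^{d-2}(\delta/2)^j=\gamma$. This bound is attained in every dimension $d\ge2$. In the plane, a boundary of dimension one can produce an omitted set of dimension $(5-\sqrt5)/2$, and no larger.

## 1. Introduction

The center-outward distribution function $\mathbf F_\pm$ of a probability $\rm P$ on $\mathbb R^d$ is the gradient of a convex function that transports $\rm P$ to the spherical uniform law ${\rm U}_d$ on the unit ball $\mathbb B_d$ [4, 10]. Its value at a point serves as the rank of that point, and its inverse $\mathbf Q_\pm$ serves as a quantile function. The regularity of these maps was established in [8] for full support and in [6] for convex support. Del Barrio and González-Sanz [5] treated supports of any shape under the following hypothesis.

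*Assumption **A**: $\rm P$ has a density $p$ and gives full mass to $\mathcal X:=\operatorname{int}(\operatorname{supp}{\rm P})$. On each bounded subset of $\mathcal X$, $p$ is bounded above and away from zero.*

Their continuity and consistency results for quantiles hold on $\mathbf F_\pm(\mathcal X)\setminus\{0\}$. We call what is left out,
$$\mathcal M:=\mathbb B_d\setminus\mathbf F_\pm(\mathcal X),$$
the set of *missing ranks*. On the line, $\mathcal M$ is contained in a locally Lipschitz image of $\partial\mathcal X$, so its dimension cannot exceed that of $\partial\mathcal X$. In higher dimension, which sets can be missing? Can $\mathcal M$ be larger than the boundary that creates it, and by how much?

The set $\mathcal M$ corresponds to the closed negligible singular set in the partial regularity theorems of Figalli [7] and Figalli and Kim [9]. For convex $\mathcal X$, Wang and Li [16] proved that it is either empty or the part of a normal cone lying in the ball, of dimension less than $(d-1)/2$. For non-convex targets, McCann and Rakshit [13] describe the closure of the discontinuity set through an auxiliary transport problem, and bound its length for polygons. Chen, Li, Li, Liu and Wu [3] study the dimension of the singular set by an argument in which the boundary is described by polynomials. Here we assume nothing about the boundary except its dimension.

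There are reasons to guess that $\dim\partial\mathcal X=d-1$ forces $\dim\mathcal M\le d-1$. The discontinuities of a convex gradient always form a set of dimension at most $d-1$. By a theorem of Mooney [14], so do the points where the quantile potential fails to be strictly convex. The guess is nevertheless false. Set
$$\Phi_d(\delta):=\delta+\delta^2\sum_{j=0}^{d-2}\Big(\frac\delta2\Big)^j,\qquad 0\le\delta\le1 .$$
We prove the following.

1. Every relatively closed negligible subset of $\mathbb B_d$ is a set of missing ranks (Proposition 2.3).
2. If $\dim\partial\mathcal X\le d-\Phi_d(\delta)$, with $0<\Phi_d(\delta)\le1$, then $\dim\mathcal M\le d-\delta$ (Theorem 2.1).
3. This bound is attained by a connected domain carrying a smooth density (Theorem 2.1).

Section 2 states the main theorem and proves the first assertion. Section 3 draws consequences for quantile functions and for general optimal maps. Section 4 proves the main theorem.

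### 1.1. Formal definition of the missing ranks

The law ${\rm U}_d$ has density $u_d(y)=a_d^{-1}|y|^{1-d}$ on the open unit ball, where $a_d$ is the area of the unit sphere. By McCann's theorem [12], there is a convex function $\psi$ on $\mathbb B_d$, unique up to a constant, with $\nabla\psi\,\sharp\,{\rm U}_d={\rm P}$. One sets $\mathbf Q_\pm=\partial\psi$, and $\mathbf F_\pm$ is the subdifferential of the conjugate of $\psi$. Therefore
$$\mathcal M=\{y\in\mathbb B_d:\ \partial\psi(y)\cap\mathcal X=\emptyset\}.$$
This set is negligible, since $\nabla\psi(y)\in\mathcal X$ for almost every $y$. Approximating an arbitrary $y$ by such points shows that $\partial\psi(y)$ always meets $\overline{\mathcal X}$. Hence
$$\mathcal M\subset\{y\in\mathbb B_d:\ \partial\psi(y)\cap\partial\mathcal X\ne\emptyset\}.\tag{1.1}$$

### 1.2. Notation

Throughout, $d\ge2$. Lebesgue measure is $\ell_d$ and Hausdorff dimension is $\dim$. Hausdorff measure and content are $\mathcal H^s$ and $\mathcal H^s_\infty$; they have the same null sets. For an ellipsoid $\mathcal E$, $t\mathcal E$ is its dilation about its center.

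For a symmetric matrix $A$, $\sigma_k(A)$ is the sum of its principal minors of order $k$, and $\sigma_0=1$. On positive semidefinite matrices $\sigma_k$ is monotone, and for $\lambda>0$
$$\sigma_j(A+\lambda I)\le C(d)\sum_{k=0}^j\lambda^{j-k}\sigma_k(A).\tag{1.2}$$

## 2. Size of the set of missing ranks

The function $\Phi_d$ is increasing, with $\Phi_d(0)=0$ and $\Phi_d(1)\ge2$.

**Theorem 2.1.** *Let $\gamma\in(0,1]$ and let $\delta\in(0,1)$ solve $\Phi_d(\delta)=\gamma$.*

1. *If $\rm P$ satisfies Assumption **A** and $\dim\partial\mathcal X\le d-\gamma$, then $\dim\mathcal M\le d-\delta$.*
2. *There is a probability satisfying Assumption **A**, with $\mathcal X$ bounded and connected and $p\in C^\infty(\mathcal X)$, such that*
$$\dim\partial\mathcal X=d-\gamma,\qquad\dim\mathcal M=d-\delta .$$
*For this probability, $\mathcal M$ is the closure of the discontinuity set of $\mathbf Q_\pm$.*
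3. *For $\gamma=1$, the boundary in this example is covered by countably many smooth hypersurfaces and an $\mathcal H^{d-1}$-null set.*

For a boundary of dimension $d-1$, the largest possible dimension of $\mathcal M$ is thus $d-\delta_d$, where $\Phi_d(\delta_d)=1$. It equals $(5-\sqrt5)/2\approx1.382$ for $d=2$ and about $2.425$ for $d=3$. As $d\to\infty$, $\delta_d$ decreases to $(\sqrt{17}-3)/2\approx0.562$. The exponent does not depend on the bounds for $p$. The extremal domains are not Lipschitz, and we do not claim that the bound is optimal among Lipschitz domains.

The planar exponent has a simple informal explanation. After discarding ranks of dimension $2-\delta$, a disc of radius $r$ is stretched by a factor of at most $r^{-\delta}$. Since area is roughly preserved, the worst image is a strip of thickness $\rho=r^{1+\delta}$. Its $(2-\delta)$-dimensional content is $r^2\rho^{-\delta}=r^{2-\delta-\delta^2}$. In dimension $d$, the stretching can be shared among $d-1$ directions at different scales, and each direction contributes one term to $\Phi_d$.

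All our examples are obtained by constructing the quantile potential and applying the next lemma.

**Lemma 2.2.** *Let $\psi:\mathbb R^d\to\mathbb R$ be convex and let $Z\subset\mathbb B_d$ be relatively closed and negligible. Assume that:*

*(i) $\psi$ is differentiable at each point of $\{|y|\ge1\}$, and $\nabla\psi$ maps this set onto the complement of an open ball;*

*(ii) $\psi$ is smooth on $\mathbb B_d\setminus(Z\cup\{0\})$, where $\det D^2\psi/u_d$ is bounded above and away from zero, and if $0\notin Z$ then $\psi$ is a positive multiple of $|y|^{1+1/d}$ near $0$;*

*(iii) $\partial\psi(Z)$ is contained in the closure of its interior.*

*Then ${\rm P}=\nabla\psi\,\sharp\,{\rm U}_d$ satisfies Assumption **A**, the set $\mathcal X=\nabla\psi(\mathbb B_d\setminus Z)$ is bounded, $p\in C^\infty(\mathcal X)$, and $\mathcal M=Z$.*

*Proof.* By (ii), the tangent plane at a point of $\mathbb B_d\setminus Z$ touches the graph of $\psi$ nowhere else. So $\nabla\psi$ is a homeomorphism from $\mathbb B_d\setminus Z$ onto an open set $G$, and $G$ contains no subgradient at any other point. The density of $\rm P$ vanishes off $G$ and satisfies $p\circ\nabla\psi=u_d/\det D^2\psi$. If $0\notin Z$, it is constant near $\nabla\psi(0)$.

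By (i), the convex set $\operatorname{dom}\psi^*$ is all of $\mathbb R^d$, so $\partial\psi$ is onto. Hence $\mathbb R^d\setminus G$ is the union of $\partial\psi(Z)$ and the complement of an open ball. By (iii), it is the closure of its interior. This says that $G=\operatorname{int}\overline G=\mathcal X$, and the conclusions follow. ∎

Without a hypothesis on $\partial\mathcal X$, negligibility is the only restriction on the size of $\mathcal M$.

**Proposition 2.3.** *Let $Z\subset\mathbb B_d$ be relatively closed and negligible, and let $0<\varepsilon<1/2$. There is a probability satisfying Assumption **A** with $\mathcal M=Z$, whose density on $\mathcal X$ is smooth and within a factor $e^\varepsilon$ of a constant.*

*Proof.* We first describe a local modification. Let $\phi$ be convex, and smooth with positive definite Hessian near $y_0$. Let $\eta>0$. We claim that $\phi$ can be changed by an $\eta$-Lipschitz function, supported in $y_0+\eta\mathbb B_d$ and smooth off $y_0$, so that:

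- the new function is convex;
- its Hessian determinant changes by a factor between $e^{-\eta}$ and $e^\eta$;
- its subdifferential at $y_0$ has nonempty interior.

Using a cutoff at a small scale, replace $\phi$ near $y_0$ by its second-order Taylor polynomial. This change is small in $C^2$. In suitable affine coordinates the polynomial is $|z|^2/2$ plus an affine function. Let $v_m$ be the radial function with $v_m(0)=0$ and radial derivative $(|z|^d+m)^{1/d}$. It is convex, $\det D^2v_m=1$ off the origin, and $\partial v_m(0)$ is a ball. As $m\downarrow0$, $v_m\to|z|^2/2$ in Lipschitz seminorm, and smoothly away from the origin. Gluing in $v_m$ with a fixed cutoff and small $m$ proves the claim.

Let $\psi_0$ be radial with radial derivative $(|y|+b)^{1/d}$, where $b=1$ if $0\in Z$ and $b=0$ otherwise. Then $\det D^2\psi_0=|y|^{1-d}/d$. Choose distinct points $y_1,y_2,\dots$ dense in $Z\setminus\{0\}$; the list may be finite or empty. Obtain $\psi_k$ from $\psi_{k-1}$ by the modification at $y_k$, with parameter $\eta_k$. We require that $y_k+\eta_k\overline{\mathbb B}_d$ lie in $\mathbb B_d\setminus\{0,y_1,\dots,y_{k-1}\}$, that $\sum_k\eta_k<\varepsilon$, and that $\sum_{j>k}\eta_j$ be less than half the inradius of $\partial\psi_k(y_k)$.

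The limit $\psi$ is convex, and $\psi-\psi_k$ has Lipschitz constant at most $\sum_{j>k}\eta_j$. Thus $\partial\psi(y_k)$ has nonempty interior, as does $\partial\psi(0)$ when $0\in Z$. At every other point $\psi$ is differentiable. The density of the $y_k$ now gives condition (iii) of Lemma 2.2. Only finitely many modifications reach a compact subset of $\mathbb B_d\setminus Z$, which gives (ii). Condition (i) holds because $\psi=\psi_0$ outside $\mathbb B_d$. ∎

## 3. Consequences

### 3.1. Regularity and consistency of quantiles

Under Assumption **A**, it is shown in [5] (Theorem 2.1, its proof, and Corollary 3.1) that $\mathbf F_\pm(\mathcal X)\setminus\{0\}$ is open and that $\mathbf Q_\pm$ is a homeomorphism from this set onto its image. The empirical quantile maps converge almost surely, uniformly on its compact subsets. These results are used only in the next statement.

**Corollary 3.1.** *If Assumption **A** holds and $\dim\partial\mathcal X\le d-1$, these conclusions hold outside a relatively closed subset of $\mathbb B_d$ of dimension at most $d-\delta_d$. For some such $\rm P$, no sequence of continuous maps converges to $\mathbf Q_\pm$ locally uniformly outside a relatively closed set of smaller dimension.*

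*Proof.* For the first assertion, remove $\mathcal M\cup\{0\}$. For the second, take the example of Theorem 2.1. Locally uniform convergence on an open set forces $\psi$ to be $C^1$ there. So the exceptional set must contain the closure of the discontinuity set, which is $\mathcal M$. ∎

### 3.2. Distortion of dimension by optimal maps

The upper bound does not depend on the particular reference measure.

**Corollary 3.2.** *Let $\psi$ be convex and let $\nabla\psi$ push a probability density $f$ forward to a locally bounded density. Suppose that $f$ is locally bounded away from zero on an open set $O$. If $0<\delta<1$ and $\dim E\le d-\Phi_d(\delta)$, then*
$$\dim\{y\in O:\ \partial\psi(y)\cap E\neq\emptyset\}\le d-\delta.$$
*For every $\delta\in(0,1)$, equality is possible.*

This is proved together with Theorem 2.1.

## 4. Proof of Theorem 2.1

The upper bound uses the self-concordance of log-Laplace transforms, an idea taken from Bubeck and Eldan [2]. The resulting ellipsoids play the part of the Macbeath regions in the cap coverings of Bárány and Larman [1]. The building block of the example is in the spirit of the degenerate solutions of Wang [17] and Mooney [15], followed by a corrugation of the kind used in convex integration.

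The same scales govern both halves of the proof. Fix $\delta\in(0,1)$. For small $r>0$, put
$$\lambda_j=r^{-\delta(\delta/2)^{j-1}}\quad(1\le j<d),\qquad\lambda_d=(\lambda_1\cdots\lambda_{d-1})^{-1},\qquad\Lambda_j=\lambda_1\cdots\lambda_j,\qquad\rho=r\lambda_d .$$
Then $\lambda_1>\dots>\lambda_d$ and $\Lambda_0=\Lambda_d=1$. With $\kappa:=\delta/(2-\delta)<1$, direct computation gives
$$\Lambda_j=r^{-\delta}\Lambda_{j-1}^{\delta/2}=(r^2\lambda_j)^{-\kappa}\quad(1\le j<d),\qquad\rho^\delta=r^{\Phi_d(\delta)}.\tag{4.1}$$

### 4.1. The upper bound

**Proposition 4.1.** *Let $\Omega$ be an open ball and let $\psi$ be convex and Lipschitz on $\overline\Omega$. Assume that, for some $c_0>0$,*
$$\ell_d(\partial\psi(S))\ge c_0\,\ell_d(S)\quad\text{for all Borel }S\subset\Omega.\tag{4.2}$$
*Put $\varphi(x)=\max_{y\in\overline\Omega}(\langle x,y\rangle-\psi(y))$. If $\mathcal H^{d-\Phi_d(\delta)}(E)=0$, then $\dim\partial\varphi(E)\le d-\delta$.*

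In the setting of Corollary 3.2, (4.2) holds on every ball compactly contained in $O$. Indeed, subgradients are bounded there, and the target mass of $\partial\psi(S)$ is at least the source mass of $S$. Moreover, $x\in\partial\psi(y)$ with $y\in\Omega$ implies $y\in\partial\varphi(x)$. Applying the proposition on countably many balls, with every exponent smaller than $\delta$, gives the bound in Corollary 3.2. By (1.1), this also gives assertion 1 of Theorem 2.1.

We may assume $E\subset R\mathbb B_d$. Constants $c,C$ may depend on all the fixed data. For a small parameter $h$, we write $a\lesssim b$ if $a\le C(\log(1/h))^Cb$. Define
$$\varphi_h(x)=h\log\int_\Omega e^{(\langle x,y\rangle-\psi(y))/h}\,dy,\qquad A_h=D^2\varphi_h .$$

**Lemma 4.2.** *The matrices $A_h$ are positive definite, and for small $h$:*

*(a) $|\varphi_h-\varphi|\le Ch\log(1/h)$ on $(R+2)\mathbb B_d$;*

*(b) $\det A_h\le C$;*

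*(c) for some $c_1\in(0,1]$ independent of $h$, the inequality $\langle A_h(x)z,z\rangle\le c_1h$ implies $\frac12A_h(x)\le A_h(x+z)\le2A_h(x)$.*

*Proof.* Fix $x$ and let $V(y)=\varphi(x)+\psi(y)-\langle x,y\rangle$. This function is convex, with minimum zero on $\overline\Omega$. Put $J=\int_\Omega e^{-V/h}$, and let $Y$ have the log-concave density $e^{-V/h}/J$ on $\Omega$. Then
$$\varphi_h(x)-\varphi(x)=h\log J,\qquad\nabla\varphi_h(x)=\mathbb EY,\qquad A_h(x)=h^{-1}\operatorname{Cov}Y .$$
Since $V$ is Lipschitz, $ch^d\le J\le C$ for bounded $x$, which gives (a).

We use two standard facts about a random vector $Y$ with log-concave density $q$ [11, Section 5]. First, $(\det\operatorname{Cov}Y)^{1/2}\sup q\le C(d)$. Second, $\mathbb E\xi_v^4\le C(\mathbb E\xi_v^2)^2$ for $\xi_v=\langle v,Y-\mathbb EY\rangle$.

Let $\mathcal E$ be the John ellipsoid of $\{V<t\}$. Since $0\le V\le t$ on $\mathcal E$, the subgradients of $V$ on $\frac12\mathcal E$ lie in an ellipsoid of volume $Ct^d/\ell_d(\mathcal E)$. By (4.2), $\ell_d(\mathcal E)\le Ct^{d/2}$, and so $\ell_d(\{V<t\})\le Ct^{d/2}$. Integrating in $t$ gives $J\le Ch^{d/2}$. As $\sup q=1/J$, the first fact yields (b).

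Finally, $D^3\varphi_h[z,v,v]=h^{-2}\mathbb E[\xi_z\xi_v^2]$. The Cauchy–Schwarz inequality and the second fact give
$$\Big|\frac d{dt}\log\langle A_h(x+tz)v,v\rangle\Big|\le C\big(\langle A_h(x+tz)z,z\rangle/h\big)^{1/2}.$$
If $c_1$ is small, the case $v=z$ shows that the right side stays below $C\sqrt{2c_1}\le\log2$ for $0\le t\le1$. Integrating for general $v$ gives (c). ∎

Given $\lambda\ge h$ and $x\in R\mathbb B_d$, put $B(x)=A_h(x)+\lambda I$. The *$(h,\lambda)$-cell* at $x$ is
$$\mathcal E_x=\{x+z:\ \langle B(x)z,z\rangle\le c_1h/16\}.$$
The ellipsoid $4\mathcal E_x$ lies within distance $\sqrt{h/\lambda}\le1$ of $x$. On it, $A_h$ and $B$ stay within a factor $2$ of their values at $x$.

A *net* of $S\subset R\mathbb B_d$ is a maximal family of points $x\in S$ for which the ellipsoids $\frac15\mathcal E_x$ are disjoint. It is finite, because $A_h\le(C/h)I$. Its cells cover $S$. Indeed, if $\frac15\mathcal E_{x'}$ meets $\frac15\mathcal E_x$, then $B(x)\le4B(x')$, and so $x'\in\frac35\mathcal E_x$.

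From now on fix $0<\delta'<\delta$.

**Lemma 4.3.** *Let $\beta_{\min}$ be the least eigenvalue of $B(x)$, and let $0<h'\le h$. Then*
$$\mathcal H^{d-\delta'}_\infty\big(\partial\varphi(\mathcal E_x)\big)\lesssim\ell_d(\mathcal E_x)\det B(x)\,(h\beta_{\min})^{-\delta'/2},\tag{4.3}$$
$$\int_{2\mathcal E_x}\sigma_k(A_{h'})\lesssim\ell_d(\mathcal E_x)\,\sigma_k(B(x)).\tag{4.4}$$
*If $\lambda'/h'=\lambda/h$ and $B'=A_{h'}+\lambda'I$, then, as quadratic forms,*
$$B(x)/h\lesssim B'(x)/h'.\tag{4.5}$$

*Proof.* Use orthonormal coordinates in which $B(x)=\operatorname{diag}(\beta_i)$. The semiaxes of $\mathcal E_x$ are comparable to $\sqrt{h/\beta_i}$. On $4\mathcal E_x$, the function $\varphi_h$ is within $h$ of its tangent plane $L$ at $x$. By Lemma 4.2(a), $\varphi$ and $\varphi_{h'}$ are within $Ch\log(1/h)$ of $L$ there. By convexity, on $2\mathcal E_x$ the $i$-th component of any subgradient of $\varphi-L$ or $\varphi_{h'}-L$ has absolute value $\lesssim\sqrt{h\beta_i}$.

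Covering this box of subgradients by cubes of side $\sqrt{h\beta_{\min}}$ gives (4.3).

For (4.4), fix a set $K$ of $k$ coordinates. The integral of the corresponding principal minor of $A_{h'}$ over a slice parallel to $\mathbb R^K$ is the volume of the image of that slice under $(\partial_i\varphi_{h'})_{i\in K}$. This volume is $\lesssim\prod_{i\in K}\sqrt{h\beta_i}$. Integrating in the other coordinates gives a bound $\lesssim\ell_d(\mathcal E_x)\prod_{i\in K}\beta_i$. Now sum over $K$.

For (4.5), it suffices to show that $\langle B'(x)z,z\rangle\le c_1h'$ implies $\langle A_h(x)z,z\rangle\lesssim h$. For such $z$, the second difference of $\varphi_{h'}$ at $x$ with increment $z$ is at most $2h'$. By Lemma 4.2(a), that of $\varphi_h$ is $\lesssim h$. Suppose $\langle A_h(x)z,z\rangle=s^2c_1h$ with $s\ge1$. By Lemma 4.2(c), the second difference of $\varphi_h$ with increment $z/s$ is at least $c_1h/2$. By convexity, the one with increment $z$ is at least $sc_1h/2$. Thus $s\lesssim1$. ∎

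*Proof of Proposition 4.1.*

*(a) Points of excessive stretching.* Let $\Pi_h(x)=\max_{0\le k\le d}\sigma_k(A_h(x))$ and
$$S_h=\{x\in R\mathbb B_d:\ \Pi_h(x)>h^{-\kappa}\}.$$
Take a net of $S_h$ for the $(h,h)$-cells. At each of its points, Lemma 4.2(b) and (1.2) give
$$\det B\le C(1+h\Pi_h)\le Ch^\kappa\Pi_h,\qquad\beta_{\min}\ge\frac{\det B}{\sigma_{d-1}(B)}\ge c\,\frac{\det B}{\Pi_h}.$$
By (4.3), the $(d-\delta')$-dimensional content of $\partial\varphi(\mathcal E_x)$ is therefore
$$\lesssim\ell_d(\mathcal E_x)\,\Pi_h\Big(\frac{\det B}{\Pi_h}\Big)^{1-\delta'/2}h^{-\delta'/2}\lesssim\ell_d(\mathcal E_x)\,\Pi_h(x)\,h^{(\delta-\delta')/(2-\delta)}.$$
Since $\nabla\varphi_h$ takes values in $\Omega$, the slicing argument used for (4.4) gives $\int_{(R+1)\mathbb B_d}\sigma_k(A_h)\le C$. The ellipsoids $\frac15\mathcal E_x$ are disjoint, so $\sum_x\ell_d(\mathcal E_x)\Pi_h(x)\le C$. Consequently
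$$\mathcal H_\infty^{d-\delta'}\big(\partial\varphi(S_h)\big)\lesssim h^{(\delta-\delta')/(2-\delta)}.\tag{4.6}$$

*(b) The remaining points of a small ball.* Put $h_j=r^2\lambda_j$ for $1\le j\le d$. These are decreasing in $j$, and each is a positive power of $r$, so $\lesssim$ now hides powers of $\log(1/r)$. Let $G\subset R\mathbb B_d$ lie in a ball of radius $r$ and be disjoint from $S_{h_1},\dots,S_{h_{d-1}}$. We claim that
$$\mathcal H^{d-\delta'}_\infty(\partial\varphi(G))\le Cr^{d-\Phi_d(\delta)}.\tag{4.7}$$

For each $j$, take a net $\mathcal N_j$ of $G$ for the $(h_j,\lambda_j)$-cells $\mathcal E^j_x$. Set
$$T_{j,k}=\sum_{x\in\mathcal N_j}\ell_d(\mathcal E^j_x)\,\sigma_k(A_{h_j}(x)),\qquad W_j=\sum_{x\in\mathcal N_j}\ell_d(\mathcal E^j_x)\,\sigma_j(A_{h_j}(x)+\lambda_jI).$$
All these cells lie in a ball of radius $2r$, so $T_{j,0}\le Cr^d$. On $G$ we have $\sigma_j(A_{h_j})\le C\Lambda_j$. For $j<d$ this follows from (4.1), and for $j=d$ from Lemma 4.2(b). Hence $T_{j,j}\le Cr^d\Lambda_j$.

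Now let $1\le k<j$. Each $x'\in\mathcal N_j$ belongs to some cell $\mathcal E_x^k$ with $x\in\mathcal N_k$. By (4.5) at $x'$ and Lemma 4.2(c), we have $\tau\mathcal E^j_{x'}\subset2\mathcal E^k_x$, with a common factor $\tau\le1/5$ satisfying $1/\tau\lesssim1$. The shrunken cells are disjoint, and $A_{h_j}$ stays within a factor $2$ of its central value on each. So (4.4) gives
$$T_{j,k}\lesssim\sum_{x\in\mathcal N_k}\int_{2\mathcal E^k_x}\sigma_k(A_{h_j})\lesssim W_k .$$

These estimates imply $W_j\lesssim r^d\Lambda_j$ by induction on $j$. Indeed, (1.2) and the induction hypothesis give
$$W_j\le C\sum_{k=0}^j\lambda_j^{j-k}T_{j,k}\lesssim r^d\sum_{k=0}^j\lambda_j^{j-k}\Lambda_k\le(j+1)\,r^d\Lambda_j,$$
because the $\lambda_i$ are decreasing. In particular $W_d\lesssim r^d$.

For the cells $\mathcal E^d_x$ we have $h_d\beta_{\min}\ge h_d\lambda_d=\rho^2$. Summing (4.3) over $\mathcal N_d$, we obtain
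$$\mathcal H^{d-\delta'}_\infty(\partial\varphi(G))\lesssim r^d\rho^{-\delta'}=r^{d-\Phi_d(\delta)}\rho^{\delta-\delta'}.$$
The last factor absorbs the logarithms, which proves (4.7).

*(c) Conclusion.* Given $N$, cover $E$ by balls of radii $r_i\in\{2^{-n}:n\ge N\}$ with $\sum_ir_i^{d-\Phi_d(\delta)}<1/N$. Remove all the sets $S_{h_j}$, $j<d$, associated with the radii $2^{-n}$, $n\ge N$. By (4.6), their images have total content tending to zero as $N\to\infty$. By (4.7), the image of the rest of $E$ has content at most $C/N$. Thus $\mathcal H^{d-\delta'}(\partial\varphi(E))=0$ for every $\delta'<\delta$. ∎

### 4.2. The extremal example

The following block creates eccentricity $\lambda$ on a box of relative volume nearly $1/\lambda$. Its determinant bounds do not depend on $\lambda$.

**Lemma 4.4.** *Let $\lambda\ge2$ and $1\le j<d$. There are $\theta=c(d)/\log\lambda$, a convex function $\phi$ on $\mathbb R^d$, and a nonempty compact set $Z_\phi$ with the following properties.*

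*(a) $\phi(z)=|z|^2/2$ for $|z|\ge3/2$.*

*(b) Near the box $[-\theta,\theta]^{d-1}\times[-\theta/\lambda,\theta/\lambda]$,*
$$\phi(z)=\text{const}+\tfrac12\Big(\lambda^{-1}z_j^2+\lambda z_d^2+\sum_{i\ne j,d}z_i^2\Big).$$

*(c) Finitely many hyperplanes $\{z_d=\text{const}\}$ contain $Z_\phi$ and cut $\mathbb R^d$ into slabs. On each slab, $\phi$ is smooth up to the boundary, with $2^{-d-1}\le\det D^2\phi\le3$. Moreover, $\phi$ is smooth off $Z_\phi$.*

*(d) $Z_\phi$ is the closure of the set where $\phi$ is not differentiable, and $\partial\phi(Z_\phi)$ lies in the closure of its interior.*

*Proof.* We first build a smooth function whose Hessian determinant is only bounded below. Fix a smooth, even, convex function $a_0$ that equals $1$ on $[-1,1]$ and has slope $1$ on $[2,\infty)$. Put $a(s)=a_0(\lambda s)/\lambda$. Define $b$ by $b''=(1+a'^2)/a$ and $b(0)=b'(0)=0$, and let
$$g(z)=\tfrac12a(z_d)z_j^2+b(z_d)+\tfrac12\sum_{i\ne j,d}z_i^2.$$
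On $\overline{\mathbb B}_d$ we have $\det D^2g\ge ab''-a'^2z_j^2\ge1$, and $D^2g$ is positive definite. Since $a(s)\ge c(|s|+1/\lambda)$, we also have $0\le g\le C\log\lambda$ there. For $|z_d|\le1/\lambda$, $g$ is the quadratic form in (b).

Let $\tau=c/\log\lambda<1/10$, with $c$ so small that $\tau g\le1/16$ on $\overline{\mathbb B}_d$. Consider
$$w_1=\frac{|z|^2}2,\qquad w_2=\frac{|z|^2+|z|}4,\qquad w_3=\tau^2g(z/\tau)+\frac\tau8 .$$
We have $w_3>w_2$ for $|z|\le\tau/8$ and $w_3<w_2$ for $|z|=\tau$. Also, $w_2>w_1$ for $|z|=1/2$ and $w_2<w_1$ for $|z|=3/2$.

Join $w_3$ to $w_2$, and $w_2$ to $w_1$, across these two annuli by the regularized maximum $\frac12(s+t+\mu(s-t))$. Here $\mu$ is smooth, even and convex, and equals $|\cdot|$ outside a small interval. The Hessian of a regularized maximum dominates a convex combination of the two Hessians. By Minkowski's determinant inequality, the resulting smooth convex function $\phi_0$ has $\det D^2\phi_0\ge2^{-d}$. It satisfies (a), and (b) with $\theta=\tau/(10d)$. On $\tau<|z|<1/6$ it equals $w_2$, and $\det D^2\phi_0>1$ there.

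We now move the excess determinant into creases. Choose a smooth $\chi$ that vanishes on $(-\infty,1]$, is positive on $(1,\infty)$, and satisfies $1\le s-\chi(s)\le2$ for $s\ge1$. Let $\omega$ be $\chi(\det D^2\phi_0)$ divided by the leading principal minor of $D^2\phi_0$ of order $d-1$. Then $D^2\phi_0-\omega\,e_d\otimes e_d$ is positive definite, with determinant in $[2^{-d},2]$. For small $\eta$ put
$$\phi=\phi_0-\tfrac12\,\omega\cdot\operatorname{dist}(z_d,\eta\mathbb Z)^2 .$$
Off the hyperplanes $z_d\in\eta(\mathbb Z+\frac12)$, we have $D^2\phi=D^2\phi_0-\omega\,e_d\otimes e_d+O(\eta)$. Across them, $\partial_d\phi$ jumps by $\eta\omega\ge0$. Thus $\phi$ is convex and has the determinant bounds in (c) when $\eta$ is small. Properties (a) and (b) persist, since $\omega=0$ on those sets.

Let $Z_\phi$ be the closure of the part of these hyperplanes where $\omega>0$. It is compact, and nonempty for small $\eta$. Since $\omega$ vanishes to infinite order at its zeros, $\phi$ is smooth off $Z_\phi$.

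Where $\omega>0$ on one of the hyperplanes, $\partial\phi$ is a nondegenerate segment parallel to $e_d$, and the tangential gradient is a local diffeomorphism. So the relative interiors of these segments fill an open set. At the other points of $Z_\phi$, the subdifferential is a single point, and it is a limit of such segments. This proves (d). ∎

*Proof of assertions 2 and 3 of Theorem 2.1.* The construction works for every $\delta\in(0,1)$.

*(a) The induction.* Start with a radial convex function that is smooth with positive definite Hessian off the origin, is a multiple of $|y|^{1+1/d}$ near $0$, and equals $|y|^2/2$ for $|y|\ge1/2$. Choose a closed cube in $\{1/2<|y|<1\}$ with sides parallel to the axes.

At each step we have a convex function and a product set $I^1\times\dots\times I^d$, initially this cube. Each $I^i$ is a finite union of disjoint closed intervals of equal length. We call the components of the product the *active boxes*. On every active box the function is quadratic, with the same diagonal Hessian $H$ and $\det H=1$. On the whole product its gradient has the form $(f_1(y_1),\dots,f_d(y_d))$.

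Stage $k$ consists of $d$ steps and uses a very small $r=r_k$, with the scales in (4.1). We write $a\approx b$ if $|\log(a/b)|\le C_k\log\log(1/r)$, where $C_k$ may depend on the previous stages but not on $r$. We take $r_k$ so small that these errors are at most $k^{-1}\log(1/r_k)$.

*Steps $j=1,\dots,d-1$.* Work in the coordinates $z=H^{1/2}y$, where $H$ is the current Hessian, and put $t_j=r\lambda_j$. Split each active box into congruent boxes with sides between $4t_j$ and $8t_j$, using the same pattern in every active box. In a small box with center $z_0$, the function is $|z-z_0|^2/2$ plus an affine function. Replace the quadratic term by $t_j^2\phi((z-z_0)/t_j)$, with $\phi$ given by Lemma 4.4 for $\lambda_j$ and $j$.

The copies of the box in Lemma 4.4(b) become the new active boxes. On them, $H_{jj}$ has been divided by $\lambda_j$ and $H_{dd}$ multiplied by $\lambda_j$. Their centers form a product set, and the gradient at each center is unchanged. So the product form of the gradient persists.

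The splitting is possible when $r$ is small. For $j=1$, this is because $t_1=r^{1-\delta}\to0$. For $j\ge2$, the shortest side of an active box in the current coordinates is $\approx r\sqrt{\lambda_{j-1}}$, whereas $t_j=r\lambda_{j-1}^{\delta/2}$.

Each step multiplies the total length of $I^i$ by a factor $\approx1$ if $i<d$, and by a factor $\approx1/\lambda_j$ if $i=d$. After step $j$, the intervals of $I^d$ have length $b_j\approx r/\sqrt{\Lambda_{j-1}}$. By (4.1),
$$\ell_1(I^i)\approx1\quad(i<d),\qquad\ell_1(I^d)\approx\Lambda_j^{-1}\approx b_j^{\,\delta}.\tag{4.8}$$
At the same step, $I^j$ has $\approx(r\lambda_j)^{-1}$ intervals, and $f_j$ maps each onto an interval of length $\approx r$.

*Step $d$.* Leave the function unchanged. Split each interval of $I^d$ into $m$ equal parts, and keep the central interval of length $\rho$ in each part. Since $H_{dd}\approx\Lambda_{d-1}$, the map $f_d$ sends each retained interval onto one of length $\approx r$.

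Let $E_k$ be the product over $j=1,\dots,d$ of the sets $f_j(I^j)$, each taken just after step $j$. It is covered by $mN$ cubes of side $r$, where $N$ does not depend on $m$ and
$$N\approx r^{1-d}\Lambda_{d-1}^{-1}\,b_{d-1}^{\delta-1}=r^{-d}\rho\,b_{d-1}^{\delta-1}.$$
Choose
$$m=\big\lfloor r^{\Phi_d(\delta)-d}/(kN)\big\rfloor\approx(b_{d-1}/\rho)^{1-\delta}.$$
The ratio $b_{d-1}/\rho$ grows like a power of $1/r$. So $m\ge1$ and $m\rho<b_{d-1}$ for small $r$, as required. With this choice,
$$\ell_1(I^d)\approx\rho^\delta,\qquad\mathcal H^{d-\Phi_d(\delta)}_\infty(E_k)\le C(d)/k.\tag{4.9}$$

*(b) The limit.* The product sets decrease to a compact negligible set $K=K_1\times\dots\times K_d$. The functions are convex, agree outside the initial cube, and are modified only in boxes whose diameters tend to zero. They therefore converge uniformly to a convex function $\psi$. Near any point outside $K$, only finitely many modifications occur.

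Near the boundary of any active box, $\psi$ still equals the quadratic function attached to that box. Hence, if $y$ is in the interior of the box and $x\in\partial\psi(y)$, monotonicity along coordinate lines shows that $x_i$ lies in the image under $f_i$ of the $i$-th side. It follows that $\psi$ is differentiable at every point of $K$, and that $\nabla\psi(K)\subset E_k$ for all $k$. By (4.9),
$$\mathcal H^{d-\Phi_d(\delta)}(\nabla\psi(K))=0.\tag{4.10}$$

*(c) The dimension of $K$.* Fix a coordinate $i$ and number all steps consecutively. After step $l$, let $I^i$ have $n_l$ intervals of length $s_l$. Every such length in stage $k$ is $\approx$ one of finitely many fixed positive powers of $r_k$. By (4.8) and (4.9),
$$\frac{\log n_l}{\log(1/s_l)}\longrightarrow\alpha_i,\qquad\alpha_i=1\ \ (i<d),\quad\alpha_d=1-\delta .$$
Let $\nu_i$ be the probability on $K_i$ giving mass $1/n_l$ to each interval of step $l$. An interval of length $t\in[s_l,s_{l-1})$ meets at most two intervals of step $l-1$. Their children are equally spaced, so its $\nu_i$-measure is at most
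$$\frac4{n_l}+\frac{2t}{n_{l-1}s_{l-1}}\le C_\varepsilon\,t^{\alpha_i-\varepsilon}$$
for every small $\varepsilon>0$. The mass distribution principle, applied to $\nu_1\otimes\dots\otimes\nu_d$, gives $\dim K\ge d-\delta$.

*(d) The probability.* Let $Z$ be the union of $K$ and all the inserted copies of the sets $Z_\phi$. It is compact and negligible. Every active box contains such a copy, so $Z$ is the closure of the set where $\psi$ is not differentiable. Lemma 4.4(d) and the differentiability of $\psi$ on $K$ give condition (iii) of Lemma 2.2. Conditions (i) and (ii) hold by construction. Thus ${\rm P}=\nabla\psi\,\sharp\,{\rm U}_d$ satisfies Assumption **A**, $\mathcal X$ is bounded, $p$ is smooth on $\mathcal X$, and $\mathcal M=Z\supset K$.

The projection of $Z$ on the last axis is negligible. So any point of the initial cube outside $Z$ can be moved slightly and then joined to the exterior of the cube, parallel to the first axis, without meeting $Z$. Hence $\mathbb B_d\setminus Z$ is connected, and so is $\mathcal X$.

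A point of $\partial\mathcal X$ is a limit of gradients at points tending to $Z$ or to the unit sphere. It therefore lies in $\nabla\psi(K)$, in the unit sphere, or in the image of a hyperplane piece from Lemma 4.4(c) under a one-sided gradient. These last images form countably many smooth hypersurfaces.

Let $\gamma=\Phi_d(\delta)\le1$. Then (4.10) gives $\dim\partial\mathcal X\le d-\gamma$, and it gives assertion 3 when $\gamma=1$. Assertion 1 now yields $\dim\mathcal M=d-\delta$. If $\dim\partial\mathcal X$ were smaller than $d-\gamma$, the bound in Corollary 3.2 would give $\dim\mathcal M<d-\delta$. So $\dim\partial\mathcal X=d-\gamma$.

Finally, for any $\delta\in(0,1)$, the set $E=\nabla\psi(K)$ gives equality in Corollary 3.2. ∎

## References

[1] I. Bárány and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35 (1988).

[2] S. Bubeck and R. Eldan. The entropic barrier: exponential families, log-concave geometry, and self-concordance. *Math. Oper. Res.* 44 (2019).

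[3] S. Chen, Q.-R. Li, Y. Li, J. Liu and X. Wu. Hausdorff dimension of the singular set in optimal transport. arXiv:2610.28228.

[4] V. Chernozhukov, A. Galichon, M. Hallin and M. Henry. Monge–Kantorovich depth, quantiles, ranks and signs. *Ann. Statist.* 45 (2017).

[5] E. del Barrio and A. González-Sanz. Regularity of center-outward distribution functions in non-convex domains. arXiv:2303.16862.

[6] E. del Barrio, A. González-Sanz and M. Hallin. A note on the regularity of optimal-transport-based center-outward distribution and quantile functions. *J. Multivariate Anal.* 180 (2020).

[7] A. Figalli. Regularity properties of optimal maps between nonconvex domains in the plane. *Comm. Partial Differential Equations* 35 (2010).

[8] A. Figalli. On the continuity of center-outward distribution and quantile functions. *Nonlinear Anal.* 177 (2018).

[9] A. Figalli and Y.-H. Kim. Partial regularity of Brenier solutions of the Monge–Ampère equation. *Discrete Contin. Dyn. Syst.* 28 (2010).

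[10] M. Hallin, E. del Barrio, J. Cuesta-Albertos and C. Matrán. Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. *Ann. Statist.* 49 (2021).

[11] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30 (2007).

[12] R. J. McCann. Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.* 80 (1995).

[13] R. J. McCann and A. Rakshit. Discontinuities in optimal transport between nonconvex domains. arXiv:2611.03950.

[14] C. Mooney. Partial regularity for singular solutions to the Monge–Ampère equation. *Comm. Pure Appl. Math.* 68 (2015).

[15] C. Mooney. Some counterexamples to Sobolev regularity for degenerate Monge–Ampère equations. *Anal. PDE* 9 (2016).

[16] Q. Wang and W. Li. A singular Monge–Ampère equation and the center-outward median. arXiv:2612.45031.

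[17] X.-J. Wang. Some counterexamples to the regularity of Monge–Ampère equations. *Proc. Amer. Math. Soc.* 123 (1995).
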